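\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ep}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bet}{\bm\eta}
\newcommand{\bla}{\bm\lambda}

\begin{document}

\title{\textbf{Empirical phi-divergence tests with error $O(n^{-2})$ and no Bartlett factor, in logistic regression and other moment models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we show that the $1/n$ error of the empirical likelihood ratio test can be removed, for all regular distributions at once, by the choice of divergence alone. For a simple hypothesis on $q\ge2$ parameters we find all the fixed divergences for which the usual chi-square critical value $c$ gives coverage error $O(n^{-2})$. They exist if and only if $c\le 4(q+2)(q+4)/(3q+4)$, which includes the $5\%$ level in every dimension. The divergence that selects the weights must differ from the one that defines the test. For composite hypotheses we obtain a closed-form statistic with error $O(n^{-2})$ at every level. It uses only the likelihood ratio statistic, the Pearson statistic and one ratio of determinants. The results cover logistic regression with continuous covariates, correctly specified or not, and general smooth moment conditions.
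\end{abstract}

\section{Introduction}

Empirical likelihood \cite{owe90,qila94} gives tests and confidence regions with a chi-square calibration and without a parametric model. A well-known weakness is that the regions cover too little in samples of moderate size.

For logistic regression, Felipe, Garc\'{\i}a-Segador, Mart\'{\i}n, Miranda and Pardo \cite{fel21}, following \cite{bamapa15}, keep the empirical likelihood weights and measure their distance from the uniform weights with an arbitrary $\phi$- or $(h,\phi)$-divergence. These statistics have a common limit, so they compare them by simulation. They find the best coverage for power divergences with index between $0.67$ and $1.5$, and they leave composite hypotheses for future work. Behind their comparison lies the question of how accurate a test can be made by choosing the divergence.

Earlier theory favors the likelihood ratio. Its error falls from $O(n^{-1})$ to $O(n^{-2})$ after division by a Bartlett factor \cite{dhr91}, also with nuisance parameters or overidentifying restrictions \cite{chcu06,chcu07,maot13}. No other power divergence is Bartlett correctable \cite{bag98}, even when the weights and the test have separate indices \cite{caot14}; see \cite{cor98,hela21} for general divergences. The rate $O(n^{-2})$ can also be reached with pseudo-observations \cite{lich10,luad16} or by resampling \cite{roc03}. Apart from resampling, these methods require estimates of arrays of third and fourth moments, and of further arrays when there are nuisance parameters. The idea of tuning a divergence to improve the chi-square approximation goes back to Cressie and Read \cite{crre84}, for multinomial data.

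In this paper we prove that suitable divergences, depending only on the dimension and the level, give error $O(n^{-2})$ with no correction, and we determine all of them (Theorem \ref{th2}). For $q\ge2$ no minimum divergence statistic has this property, so the separation of weights and test used in \cite{fel21} is essential. For example, let $L_n$ and $Q_n$ be the empirical likelihood ratio and empirical Pearson statistics for a simple hypothesis on two parameters. Then, for every regular distribution,
\begin{equation}\label{ex}
\Pr(L_n+2Q_n>18)=e^{-3}+O(n^{-2}),\qquad e^{-3}\approx0.0498 .
\end{equation}
For composite hypotheses and arbitrary levels, we replace the Bartlett factor by a short formula in quantities available from the fit (Theorem \ref{th3}). To our knowledge neither result was known.

We now fix the notation. Let $Z_i=(\bm X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $Z=(\bm X,Y)\in\mathbb R^q\times\{0,1\}$, and let $\pi(x)=1/(1+e^{-x})$. The parameter $\bm\beta_0$ solves $E[\bm X\{Y-\pi(\bm X^T\bm\beta)\}]=\bm0$. Write $\bm\beta=(\bm\theta,\bet)\in\mathbb R^k\times\mathbb R^m$, with $k\ge1$ and $k+m=q$. We test
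\[
H_0:\bm\theta=\bm\theta_0 ,
\]
which is simple when $m=0$. All probabilities are computed under $H_0$, so that $\bm\beta_0=(\bm\theta_0,\bet_0)$. Put
\begin{equation}\label{logit}
\bm g(Z,\bet)=\bm X\{Y-\pi(\bm X^T\bm\beta)\},\qquad \bm\beta=(\bm\theta_0,\bet),
\end{equation}
and write $\bm g_i(\bet)=\bm g(Z_i,\bet)$ and $\dot{\bm g}=\partial\bm g/\partial\bet^T$. Let $\ell(\bet)$ be the minimum of $-\sum_i\log(np_i)$ subject to
\begin{equation}\label{con}
p_i>0,\qquad \sum_ip_i=1,\qquad \sum_ip_i\bm g_i(\bet)=\bm0,
\end{equation}
with $\min\emptyset=\infty$. The solution is $np_i=1/(1+\bla^T\bm g_i(\bet))$, where $\bla$ maximizes
\[
H(\bla,\bet)=\sum_i\log\{1+\bla^T\bm g_i(\bet)\}.
\]
Let $\hat\bet$ minimize $\ell$, and let $\hat\bla$ and $w_i=n\hat p_i$ be the corresponding multiplier and weights. Then
\[
L_n=-2\sum_i\log w_i,\qquad Q_n=\sum_i\frac{(1-w_i)^2}{w_i}.
\]

The theorems hold for any function $\bm g$ with values in $\mathbb R^q$ that satisfies the following conditions, with $k=q-m$. In particular they apply to tests of overidentifying restrictions. Let $\mathcal A$ be the set of polynomials in the components of $\bm g(Z,\bet)$ and of its $\bet$-derivatives at $\bet_0$.

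\begin{itemize}
\item {\bf C1.} At $\bet_0$, $E\bm g=\bm0$, $\bm\Sigma=E\bm g\bm g^T$ is positive definite, and $E\dot{\bm g}$ has rank $m$.
\item {\bf C2.} Near $\bet_0$, $\bm g$ is infinitely differentiable in $\bet$, and it and each of its derivatives is bounded by a variable with finite moments of all orders.
\item {\bf C3.} Every vector $\bm W$ of elements of $\mathcal A$ with nonsingular covariance satisfies Cram\'er's condition, $\limsup_{|\bm v|\to\infty}|E\exp(i\bm v^T\bm W)|<1$.
\item {\bf C4.} If $m>0$, then with probability $1-O(n^{-2})$ the minimizer $\hat\bet$ exists and $|\hat\bet-\bet_0|\le n^{-2/5}$.
\end{itemize}

We write $\ep=n^{-1/2}$, and $\tO(\cdot)$ for a bound that holds up to a power of $\log n$. The distribution function and density of $\chi^2_k$ are $F_k$ and $f_k$.

\begin{lemma}\label{le1}
Suppose that $\bm X$ has moments of all orders, that the covariates other than a possible intercept have a joint density, that their coefficients in $\bm\beta_0$ are not all zero, and that $0<\Pr(Y=1\mid\bm X)<1$. Then \eqref{logit} satisfies {\bf C1}--{\bf C4}.
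\end{lemma}

\begin{proof}
{\bf C1} and {\bf C2} hold because $E\bm X\bm X^T$ is positive definite, $0<\pi<1$, $\pi'>0$, and all derivatives of $\pi$ are bounded.

For each label $y$, an element of $\mathcal A$ is an analytic function of the continuous covariates. For $y=1$ the generators of $\mathcal A$ tend to zero along a ray on which $\bm x^T\bm\beta_0\to\infty$, and for $y=0$ they do so along the opposite ray. Hence an element that is constant for each label has the same value for both. So if $\bm W\in\mathbb R^l$ has nonsingular covariance, the partial derivatives of $\bm W(\bm x,y)$ span $\mathbb R^l$ as $(\bm x,y)$ varies. For suitable labels $y_1,\dots,y_l$, the analytic map $(\bm x_1,\dots,\bm x_l)\mapsto\sum_i\bm W(\bm x_i,y_i)$ therefore has rank $l$ at one point, and thus almost everywhere. The $l$-fold convolution of the law of $\bm W$ then has a nonzero absolutely continuous part. The Riemann--Lebesgue lemma gives {\bf C3}.

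Outside an event of probability $O(n^{-2})$, the mean of the $|\bm X_i|^2$ is bounded, the mean score at $\bm\beta_0$ is $\tO(\ep)$, and the mean logistic log-likelihood is uniformly strongly concave on a fixed ball around $\bm\beta_0$. Also $\ell(\bet_0)=\tO(1)$, by Step 1 of Lemma \ref{le2} below with $\bet$ fixed, a case that does not involve {\bf C4}. If $\ell(\bet)\le\ell(\bet_0)$, the weights $w_i=np_i$ at $\bet$ satisfy $\sum_i(w_i-1-\log w_i)=\tO(1)$, and so $\sum_i(w_i-1)^2=\tO(1)$. By the Cauchy--Schwarz inequality,
\[
n^{-1}\sum_i\bm g_i(\bet)=n^{-1}\sum_i(1-w_i)\bm g_i(\bet)=\tO(\ep).
\]
Concavity of the log-likelihood now forces $|\bet-\bet_0|=\tO(\ep)$. Since $\ell$ is continuous on such a ball, {\bf C4} follows.
\end{proof}

Finally, choose a $k\times q$ matrix $\bm M$ with $\bm M E\dot{\bm g}=\bm0$ and $\bm M\bm\Sigma\bm M^T=\bm I_k$. Put $\bm\xi=\bm M\bm g(Z,\bet_0)$ and
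\[
K=E|\bm\xi|^4,\qquad A=\sum_{i,j,l}(E\xi_i\xi_j\xi_l)^2,\qquad V=\big|E(|\bm\xi|^2\bm\xi)\big|^2,\qquad B_0=\frac K2-\frac A3 .
\]
For a simple hypothesis, the Bartlett factor of \cite{dhr91} is $1+B_0/(qn)$.

Section 2 defines the statistics, expands their distributions and proves the main theorems. Section 3 returns to the power divergences of the simulation study in \cite{fel21}. Section 4 contains the conclusions.

\section{Empirical phi-divergence test statistics}

Let $\Phi$ be the class of convex functions on $(0,\infty)$ that are smooth near $1$, with $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. For $\bm u=(1/n,\dots,1/n)^T$ put $d_\phi(\bm u,\bm p)=\sum_ip_i\phi(1/(np_i))$. The power divergence $\phi_a\in\Phi$ is determined by $\phi_a''(x)=x^{a-1}$. Thus $L_n=2nd_{\phi_0}(\bm u,\hat{\bm p})$ and $Q_n=2nd_{\phi_1}(\bm u,\hat{\bm p})$.

\begin{definition}
Let $m=0$ and $\phi,\psi\in\Phi$. Let $h$ be smooth and increasing, with $h(0)=0$ and $h'(0)=1$. If $\bm p^\psi$ minimizes $d_\psi(\bm u,\bm p)$ subject to \eqref{con}, we define
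\[
T_n^{h,\phi,\psi}=2n\,h\big(d_\phi(\bm u,\bm p^\psi)\big).
\]
The statistic is $\infty$ if there is no unique minimizer.
\end{definition}

The statistics of \cite{fel21} have $\psi=\phi_0$, and minimum divergence statistics have $\psi=\phi$. Pairs of power divergences were considered in \cite{caot14}.

\begin{definition}
Let $m\ge0$. Put $\bm G=\sum_iw_i\dot{\bm g}_i(\hat\bet)$, $\bm\Omega=\sum_iw_i^2\bm g_i(\hat\bet)\bm g_i(\hat\bet)^T$, and
\[
D_n=\frac{\det\ell''(\hat\bet)}{\det(\bm G^T\bm\Omega^{-1}\bm G)},\qquad U_n=(k+2)\Big(\frac{Q_n}{L_n}-1\Big),
\]
with $D_n=1$ if $m=0$. We define
\begin{equation}\label{star}
T_n^*=L_n+\Lambda_n+\frac{k\Lambda_n^2}{4L_n},\qquad \Lambda_n=U_n-\frac{U_n^2}{4}-\log D_n,
\end{equation}
and $T_n^*=L_n$ when this expression is undefined.
\end{definition}

Since $\ell''=H_{\bet\bet}+H_{\bet\bla}\bm\Omega^{-1}H_{\bla\bet}$, the ratio $D_n$ compares the Hessian in Newton's method with its Gauss--Newton approximation. The form of \eqref{star} is modeled on the parametric adjustments of Barndorff-Nielsen \cite{bar86} and Skovgaard \cite{sko01}.

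\subsection{Asymptotic distribution}

We first show that an expansion exists and that its $1/n$ term can be computed in a multinomial model. The first part follows Bhattacharya and Ghosh \cite{bhgh78}. Passing to a discrete law with the same moments is a device of Chamberlain \cite{cha87}. A \emph{test function} is a smooth $\chi$ that vanishes near $\infty$ and whose derivative has compact support in $(0,\infty)$.

\begin{lemma}\label{le2}
Assume {\bf C1}--{\bf C4}, and let $T$ be $T_n^{h,\phi,\psi}$ or $T_n^*$. There is a continuous function $C_T$ such that, locally uniformly in $c>0$,
\begin{equation}\label{edge}
\Pr(T\le c)=F_k(c)+C_T(c)/n+O(n^{-2}).
\end{equation}
There is also a finitely supported law, with the same $E\dot{\bm g}$ and the same moments of $\bm g$ up to order four, under which every test function satisfies
\begin{equation}\label{smooth}
E\chi(T)=\int\chi\,dF_k-\frac1n\int\chi'(c)C_T(c)\,dc+o(n^{-1}).
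\end{equation}
Under this law, $(\hat\bla,\hat\bet)$ means the stationary point of $H$ near $(\bm0,\bet_0)$.
\end{lemma}

\begin{proof}
\emph{Step 1.} The pair $(\hat\bla,\hat\bet)$ solves $\nabla H=\bm0$. The weights $np_i^\psi$ are obtained by applying the local inverse of $\frac{d}{dw}\{w\psi(1/w)\}$ to $\lambda_0+\bla^T\bm g_i$, where $(\lambda_0,\bla)$ is determined by \eqref{con}. Both systems have the form $n^{-1}\sum_i\Psi(Z_i,\bm\vartheta)=\bm0$, with $\bm\vartheta=(\bla,\bet-\bet_0)$ or $(\lambda_0,\bla)$. By {\bf C1}, $E\Psi(Z,\bm0)=\bm0$ and $E\partial_{\bm\vartheta}\Psi(Z,\bm0)$ is nonsingular.

The Taylor coefficients at $\bm\vartheta=\bm0$ of $\Psi$, and of the summands in the statistics, belong to $\mathcal A$. Choose a vector $\bm W$ of elements of $\mathcal A$, with mean zero and identity covariance, such that the coefficients up to order seven are affine functions of $\bm W$. Take its first $k$ coordinates to be $\bm\xi$, and write $\bm S=\ep\sum_i\bm W_i=(\bm S_1,\bm S_2)$ accordingly. Let $\Upsilon\ge1$ be a bound from {\bf C2} for the derivatives up to order ten.

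With probability $1-O(n^{-2})$, the event in {\bf C4} holds, $|\bm S|\le\log n$, $\max_i\Upsilon_i\le n^{1/6}$, and the sample mean of a fixed high power of $\Upsilon$ is bounded. We work on this event. On $|\bm\vartheta|\le n^{-1/3}$ the Jacobian of the system is within $o(1)$ of $E\partial_{\bm\vartheta}\Psi(Z,\bm0)$, and the higher derivatives that we need are bounded. By the contraction principle there is exactly one solution in this ball. It is $\tO(\ep)$, and iteration expresses it as a polynomial in $\ep\bm S$ up to $\tO(\ep^7)$. It is the solution that defines the statistics: for fixed $\bet$ the problem is convex, and the same argument gives $\bla=O(n^{-2/5})$ whenever $|\bet-\bet_0|\le n^{-2/5}$.

Hence $L_n/n$, $Q_n/n$, $T_n^{h,\phi,\psi}/n$ and $D_n$ are polynomials in $\ep\bm S$ up to $\tO(\ep^7)$. Their coefficients depend on finitely many expectations of elements of $\mathcal A$. The first three begin with the usual quadratic term $\ep^2|\bm S_1|^2$. Moreover,
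\[
L_n\asymp n|\hat\bla|^2,\quad Q_n-L_n=O(n|\hat\bla|^3),\quad H_{\bet\bet}=O(n|\hat\bla|),\quad H_{\bla\bet}=\bm G+O(n|\hat\bla|),
\]
so $\Lambda_n=O(|\hat\bla|)$. Thus in all cases $T=R_0+o(1)$ uniformly, where $R_0=|\bm S_1|^2$. When $R_0$ lies in a compact subset of $(0,\infty)$,
\begin{equation}\label{stoch}
T=R_0+\sum_{j=1}^4\ep^jR_j(\bm S)+\tO(\ep^5).
\end{equation}
Here $R_j$ is a polynomial divided by a power of $R_0$. It has parity $(-1)^j$, since all the expansions are unchanged by $(\ep,\bm S)\mapsto(-\ep,-\bm S)$.

\emph{Step 2.} Let $\varphi$ be the standard normal density. By {\bf C3} and \cite[Theorem 20.1]{bhra76}, uniformly over Borel sets $\mathcal B$,
\[
\Pr(\bm S\in\mathcal B)=\int_{\mathcal B}\varphi\Big(1+\sum_{j=1}^4\ep^jP_j\Big)+o(n^{-2}),
\]
up to a multiple of the Gaussian measure of an exponentially thin neighborhood of $\partial\mathcal B$. The Edgeworth polynomial $P_j$ has parity $(-1)^j$.

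Write $\bm S_1=\rho\bm e$ with $|\bm e|=1$. Near $\rho=\sqrt c$, the expansion in \eqref{stoch} has $\rho$-derivative $2\rho+o(1)$. Solving for $\rho$ shows that, on the event of Step 1, $\{T\le c\}$ lies between the two sets
\[
\Big\{\rho\le\sqrt c+\sum_{j=1}^4\ep^j\rho_j(\bm e,\bm S_2)\pm\ep^{9/2},\ |\bm S_2|\le\log n\Big\}.
\]
Each $\rho_j$ is a polynomial of parity $(-1)^j$ with coefficients continuous in $c$. The boundary terms of these sets are negligible. Integrate first in $\rho$ and expand in $\ep$. The coefficient of $\ep^j$ is the integral of a polynomial of parity $(-1)^j$ in $(\bm e,\bm S_2)$ against the product of the uniform and Gaussian measures. It vanishes for $j=1,3$, which proves \eqref{edge}.

\emph{Step 3.} Under the original law, \eqref{smooth} follows from \eqref{edge}. On the other hand, on the event of Step 1,
\[
\chi(T)=\chi(R_0)+\ep\chi'(R_0)R_1+\ep^2\{\chi'(R_0)R_2+\tfrac12\chi''(R_0)R_1^2\}+\tO(\ep^3).
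\]
Each coefficient is a smooth function $f$ of $\bm S$ with polynomially bounded derivatives. For such functions $Ef(\bm S)=\int f\varphi(1+\ep P_1+\ep^2P_2)+o(\ep^2)$, without Cram\'er's condition \cite{gohi78}. The polynomials $P_1,P_2$ involve moments of $\bm W$ up to order four. So the $1/n$ term of $E\chi(T)$ depends on the law only through a finite list of expectations, the same for all $\chi$. Any finite list of expectations is matched by a finitely supported law \cite{cha87}.
\end{proof}

From now on we calculate under this discrete law, with cell probabilities $r_j^\circ>0$. The statistics are functions of the relative frequencies $\hat{\bm r}$, and their definitions make sense for every probability vector near $\bm r^\circ$. For small $\bm t\in\mathbb R^k$ let $\gamma=\bm t^T\bm\xi$, with value $\gamma_j$ on cell $j$. We write $T(\bm t)$, $L(\bm t)$, $Q(\bm t)$ and $D(\bm t)$ for the values of the statistics at $\hat r_j=r_j^\circ(1+\gamma_j)$. The fitted law at this point is $\bm r^\circ$, so
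\begin{equation}\label{LQ}
L(\bm t)=2nE\phi_0(1+\gamma),\qquad Q(\bm t)=n|\bm t|^2 .
\end{equation}
Define two probability measures on $|\bm t|\le\ep\log n$ by
\[
\nu_0(d\bm t)\propto e^{-L(\bm t)/2}\Big(\det E\frac{\bm\xi\bm\xi^T}{1+\gamma}\Big)^{1/2}d\bm t,\qquad
\nu(d\bm t)\propto D(\bm t)^{1/2}\nu_0(d\bm t).
\]
The next lemma reduces the problem to a $k$-dimensional integral, in which the whole effect of estimating $\bet$ on the law of $\bm t$ is the observable factor $D^{1/2}$.

\begin{lemma}\label{le3}
For every test function, $E\chi(T)=\int\chi(T(\bm t))\,\nu(d\bm t)+\tO(\ep^3)$.
\end{lemma}

\begin{proof}
\emph{Coordinates.} Let $\mathcal M$ be the set of probability vectors $\bm r$ near $\bm r^\circ$ for which $\sum_jr_j\bm g_j(\bet)=\bm0$ for some $\bet$ near $\bet_0$. By {\bf C1} it is a manifold of codimension $k$ in the simplex, and $\bet$ is a smooth function on it. Parametrize it as $\bm r(\bm s)$, with $\bm r(\bm0)=\bm r^\circ$. Define $\bm\xi_j(\bm s)$ from $\bm r(\bm s)$ as $\bm\xi$ was defined from $\bm r^\circ$, smoothly in $\bm s$. The tangent space is $\{\bm v:\sum v_j=0,\ \sum v_j\bm\xi_j(\bm s)=\bm0\}$. Therefore
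\[
\hat r_j=r_j(\bm s)\{1+\bm t^T\bm\xi_j(\bm s)\}
\]
gives coordinates $(\bm s,\bm t)$ near $\bm r^\circ$, and
\begin{equation}\label{score}
\sum_j\hat r_j\,\partial_{\bm s}\log r_j(\bm s)=\bm0 .
\end{equation}
So $\bm r(\bm s)$ is the fitted law. Let $\bm J(\bm s,\bm t)=-\sum_j\hat r_j\partial_{\bm s}^2\log r_j(\bm s)$.

The map $\bm v\mapsto(\sum v_j\partial_{\bm s}\log r_j,\sum v_j\bm\xi_j)$ is invertible on $\{\sum v_j=0\}$ and depends only on $\bm s$. Differentiating \eqref{score}, we see that it sends $\partial_{\bm s}\hat{\bm r}$ to $(\bm J,*)$ and $\partial_{\bm t}\hat{\bm r}$ to $(\bm0,\bm I_k)$. Hence the Jacobian of $(\bm s,\bm t)\mapsto\hat{\bm r}$ is $\det\bm J(\bm s,\bm t)$ times a smooth positive function $j_0(\bm s)$.

\emph{Integration over $\mathcal M$.} On $|\hat{\bm r}-\bm r^\circ|=O(\ep\log n)$, Stirling's formula shows that the probability of $\hat{\bm r}$ is proportional to
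\[
\exp\Big\{-n\sum_j\hat r_j\log(\hat r_j/r_j^\circ)\Big\}\prod_j\hat r_j^{-1/2}\,\{1+\tO(\ep^3)\}.
\]
The other frequencies are negligible. Drop the error factor, and multiply by $\chi(T)$ and a smooth cutoff. The result, as a function of $\sqrt n(\hat{\bm r}-\bm r^\circ)$, has all derivatives of size $\tO(1)$. By Poisson summation its lattice sum may be replaced by an integral, with error smaller than any power of $\ep$. In the new coordinates the integrand is
\begin{equation}\label{integrand}
\Big[\chi(T)e^{-L/2}\Big]\Big[e^{-nR}\,j_0\det\bm J\prod_j\hat r_j^{-1/2}\Big],\qquad R=\sum_j\hat r_j\log\frac{r_j(\bm s)}{r_j^\circ}.
\end{equation}

By \eqref{score}, $R=\frac12\bm s^T\bm J(\bm0,\bm t)\bm s+O(|\bm s|^3)$. Laplace's method shows that the $\bm s$-integral of the second bracket is proportional to
\begin{equation}\label{lap}
\det\bm J(\bm0,\bm t)^{1/2}\prod_j(1+\gamma_j)^{-1/2}\,\{1+j_1(\bm t)/n+O(n^{-2})\}
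\end{equation}
with $j_1$ smooth. The last factor is constant up to $\tO(\ep^3)$. It also shows that, under the normalized second bracket, the means of $\bm s$ and $|\bm s|^2$ are $O(n^{-1})$.

For every $\bm s$, each divergence statistic equals $n|\bm t|^2+nO(|\bm t|^3)$, and $\Lambda_n=O(|\bm t|)$. These remainders are smooth in $\bm s$. So the first two $\bm s$-derivatives of the first bracket in \eqref{integrand} are $\tO(\ep)$, and setting $\bm s=\bm0$ in it costs $\tO(\ep^3)$. The same calculation with $\chi=1$ fixes the normalizing constant. It remains to identify \eqref{lap}.

\emph{Determinants.} At $\bm s=\bm0$ put $\bm J_0=\sum_j(1+\gamma_j)\partial_{\bm s}r_j\partial_{\bm s}r_j^T/r_j^\circ$. This is the quadratic form of multiplication by $1+\gamma$ in $L^2(\bm r^\circ)$, restricted to the orthogonal complement of the orthonormal system $(1,\bm\xi)$. Jacobi's identity for complementary minors gives
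\begin{equation}\label{jac}
\det\bm J_0\propto\prod_j(1+\gamma_j)\,\det E\frac{(1,\bm\xi^T)^T(1,\bm\xi^T)}{1+\gamma}
=\prod_j(1+\gamma_j)\,\det E\frac{\bm\xi\bm\xi^T}{1+\gamma}.
\end{equation}
For the equality, replace the basis function $1$ by $1+\gamma$.

We claim that $\det\bm J/\det\bm J_0=D$. The ratio does not depend on the coordinates of $\mathcal M$. Take coordinates $(\bet,\bm s')$ in which $\bm r$ is affine in $\bm s'$ for fixed $\bet$. The $\bm s'$ blocks of $\bm J$ and $\bm J_0$ then coincide, so it suffices to compare their Schur complements. That of $\bm J$ is the profile Hessian $\ell''/n$. That of $\bm J_0$, evaluated at $\bm y\in\mathbb R^m$, is
\[
\min\Big\{\sum_j\frac{(1+\gamma_j)v_j^2}{r_j^\circ}:\ \sum_jv_j\bm g_j=-\frac1n\bm G\bm y,\ \sum_jv_j=0\Big\}.
\]
Without the last constraint, the minimum is $\bm y^T\bm G^T\bm\Omega^{-1}\bm G\bm y/n$, attained at
\[
v_j=-r_j^\circ\,\bm g_j^T\bm\Omega^{-1}\bm G\bm y/(1+\gamma_j).
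\]
Since $\gamma_j=\hat\bla^T\bm g_j$, we have $\sum_jr_j^\circ\bm g_j/(1+\gamma_j)=-\bm\Omega\hat\bla/n$. Thus $\sum_jv_j=\hat\bla^T\bm G\bm y/n$, which is zero because $H_{\bet}=\bm0$. So the last constraint holds automatically, and the claim follows. Together with \eqref{lap} and \eqref{jac}, it proves the lemma.
\end{proof}

Write $E_0$ and $E_\nu$ for expectations under $\nu_0$ and $\nu$, and put $\bm t=\rho\bm e$ with $|\bm e|=1$. We call $f(\rho,\bm e)$ \emph{symmetric} if it does not depend on $n$, is smooth near $\rho=0$, and satisfies $f(-\rho,-\bm e)=f(\rho,\bm e)$. Smooth functions of $\bm t$ are symmetric, and so is the ratio of any of our divergence statistics to $L$. With $\bm x=\sqrt n\,\bm t$, put $\mu_j(\bm x)=E(\bm x^T\bm\xi)^j$. The parity argument in the next proof is the one that explains parametric Bartlett corrections \cite{baco84,bigh90}.

\begin{lemma}\label{le4}
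\begin{enumerate}
\item[(a)] If $f$ is symmetric and vanishes at $\rho=0$, then under either measure its conditional mean given $L=z$ is a constant times $z/n$, up to $\tO(n^{-2})$.
\item[(b)] $E_0\mu_3=\ep A+\tO(\ep^2)$, and
\[
E_0[Q/L-1\mid L=z]=-\frac{B_0z}{k(k+2)n}+\tO(n^{-2}).
\]
\item[(c)] Define $B_1$ by $E_0[D^{1/2}\mid L=z]=1+B_1z/(2kn)+\tO(n^{-2})$, and let $B=B_0+B_1$. Locally uniformly in $z$, the density of $L$ under $\nu$ is
\[
f_k(z)\{1+B(z-k)/(2kn)+\tO(n^{-2})\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may restrict attention to $z\le\frac12\log^2n$, as the remaining mass is negligible. Replace $\rho$ by $y=\rho\{L/(n\rho^2)\}^{1/2}$, so that $L=ny^2$. This preserves symmetry. Each measure becomes proportional to $e^{-ny^2/2}y^{k-1}w(y,\bm e)\,dy\,d\bm e$, with $w$ symmetric and $w(0,\bm e)=1$. The average over $\bm e$ of a symmetric function is even in $y$. Applied to $w$ and $fw$, this proves (a). It also shows that under $\nu_0$ the density of $L$ has the form in (c), with constant $\lim n(E_0L-k)$ in place of $B$.

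To find this constant, let $\bm N_j=E[(\bm x^T\bm\xi)^j\bm\xi\bm\xi^T]$. By \eqref{LQ},
\begin{equation}\label{Lx}
L=|\bm x|^2-\ep\mu_3/3+\ep^2\mu_4/6+\tO(\ep^3).
\end{equation}
Up to a constant, the log-density of $\bm x$ under $\nu_0$ is
\begin{equation}\label{logd}
-\frac{|\bm x|^2}2+\ep\Big(\frac{\mu_3}6-\frac{\tr\bm N_1}2\Big)+\ep^2\Big(-\frac{\mu_4}{12}+\frac{\tr\bm N_2}2-\frac{\tr(\bm N_1^2)}4\Big)+\tO(\ep^3),
\end{equation}
and this expansion may be differentiated. Let $\langle\cdot\rangle$ denote the mean for standard normal $\bm x$. Wick's formula gives
\begin{equation}\label{wick}
\begin{gathered}
\langle\mu_3^2\rangle=9V+6A,\quad\langle\mu_3\tr\bm N_1\rangle=3V,\quad\langle(\tr\bm N_1)^2\rangle=V,\quad\langle\mu_4\rangle=3K,\\
\langle\tr\bm N_2\rangle=K,\quad\langle\tr(\bm N_1^2)\rangle=A,\quad\langle|\bm N_1\bm x|^2\rangle=V+2A .
\end{gathered}
\end{equation}
Hence $E_0\mu_3=\ep A+\tO(\ep^2)$ and $E_0\tr\bm N_1=\tO(\ep^2)$. By integration by parts, the operator $\bm x^T\nabla$ applied to \eqref{logd} gives a function with mean $-k$, up to a negligible boundary term. Therefore
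\[
E_0Q=E_0|\bm x|^2=k+\ep^2(A/2-K+K-A/2)+\tO(\ep^3)=k+\tO(\ep^3).
\]
Now \eqref{Lx} gives $E_0L=k+B_0/n+\tO(\ep^3)$. Multiplying the $\nu_0$-density of $L$ by $E_0[D^{1/2}\mid L]$ and normalizing proves (c). By (a), $E_0[Q-L\mid L]$ is to leading order a multiple of $L^2/n$. Its mean is $-B_0/n+\tO(\ep^3)$ and $E_0L^2\to k(k+2)$, which completes (b).
\end{proof}

Suppose that the conditional means of $T-L$ and $(T-L)^2$ given $L=z$, under $\nu$, are $m_1(z)/n+\tO(\ep^3)$ and $m_2(z)/n+\tO(\ep^3)$. Expand $\chi(T)$ to second order around $L$, integrate by parts, and use $(zf_k)'=(k-z)f_k/2$. Lemmas \ref{le2}--\ref{le4} then give
\begin{equation}\label{master}
C_T(c)=-\frac Bk\,cf_k(c)-m_1(c)f_k(c)+\frac12(m_2f_k)'(c).
\end{equation}

\subsection{Simple null hypothesis}

Here $m=0$, $k=q$ and $D=1$. We describe a triple $(h,\phi,\psi)$ and a critical value $c>0$ by
\[
\begin{gathered}
a=\phi'''(1)+1,\qquad b=\phi^{(4)}(1)-2,\qquad\delta=\phi'''(1)-\psi'''(1),\qquad\omega=h''(0),\\
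\kappa=\frac{q+2}c,\qquad\sigma=\frac c{q+4}.
\end{gathered}
\]
For a power divergence, $a$ is its index and $b=a^2-3a$. For $L_n$ we have $a=b=\delta=\omega=0$.

\begin{theorem}\label{th1}
Under {\bf C1}--{\bf C3},
\begin{equation}\label{main}
\Pr(T_n^{h,\phi,\psi}\le c)=F_q(c)-\frac{c^2f_q(c)}{4q(q+2)n}\big\{\Gamma_KK+\Gamma_AA+\Gamma_VV+\Gamma_0\,q(q+2)\big\}+O(n^{-2}),
\end{equation}
where
\begin{align*}
\Gamma_K&=2\kappa+b+3(\delta^2-a^2),&\Gamma_V&=\sigma a^2-\delta^2,\\
\Gamma_A&=\tfrac43(a-\kappa)+\tfrac23(\sigma-1)a^2-2(\delta^2-a^2),&\Gamma_0&=\omega-(\delta^2-a^2).
\end{align*}
\end{theorem}

\begin{proof}
We first compute $T(\bm t)$. The laws that satisfy the constraints are $r_j^\circ(1+\zeta_j)$, where $\zeta$ is orthogonal to $1$ and $\bm\xi$ in $L^2(\bm r^\circ)$. Let $\Pi$ be the projection onto this orthogonal complement. Since $\phi(1+\gamma)-(1+\gamma)\phi'(1+\gamma)=-\gamma-a\gamma^2/2+O(\gamma^3)$, the $\phi$-divergence at such a law is
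\[
E\Big[(1+\zeta)\phi\Big(\frac{1+\gamma}{1+\zeta}\Big)\Big]
=E\phi(1+\gamma)-\frac a2E\zeta\gamma^2+\frac12E\zeta^2+O(|\zeta||\bm t|^3+|\zeta|^2|\bm t|+|\zeta|^3).
\]
The same formula holds for $\psi$, with $a-\delta$ in place of $a$. By the implicit function theorem the $\psi$-minimizer is $\zeta=\frac12(a-\delta)\Pi\gamma^2+O(|\bm t|^3)$. Substitution gives
\[
2d_\phi=2E\phi(1+\gamma)+\tfrac14(\delta^2-a^2)E(\Pi\gamma^2)^2+O(|\bm t|^5).
\]
Now $E(\Pi\gamma^2)^2=\ep^4(\mu_4-|\bm N_1\bm x|^2-|\bm x|^4)$. Applying $h$ and subtracting \eqref{Lx}, we obtain
\[
T-L=\ep\frac a3\mu_3+\ep^2\Big\{\frac b{12}\mu_4+\frac{\delta^2-a^2}4\big(\mu_4-|\bm N_1\bm x|^2-|\bm x|^4\big)+\frac\omega4|\bm x|^4\Big\}+\tO(\ep^3).
\]

Lemma \ref{le4}(a), applied to $T/L-1$ and its square, shows that $m_1(z)$ is a multiple of $z^2$ and $m_2(z)$ is a multiple of $z^3$. The multiples are determined by the unconditional means. By Lemma \ref{le4}(b) and \eqref{wick},
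\begin{align*}
m_1(z)&=\frac{z^2}{4q(q+2)}\Big\{\frac43aA+bK+(\delta^2-a^2)\big(3K-V-2A-q(q+2)\big)+\omega q(q+2)\Big\},\\
m_2(z)&=\frac{a^2(V+\frac23A)\,z^3}{q(q+2)(q+4)} .
\end{align*}
Insert these in \eqref{master}, with $B=B_0$ and $(z^3f_q)'=z^2(q+4-z)f_q/2$. This gives \eqref{main}.
\end{proof}

As a check, $\phi=\psi=\phi_{-2}$ and $h(x)=x$ give Hotelling's statistic with divisor $n$. Then \eqref{main} agrees with its known expansion \cite{fuj97}. We can now determine when the $1/n$ term vanishes for all distributions.

\begin{theorem}\label{th2}
Let $q\ge2$ and $c>0$. The following are equivalent for a triple $(h,\phi,\psi)$.
\begin{enumerate}
\item[(i)] $\Pr(T_n^{h,\phi,\psi}\le c)=F_q(c)+o(n^{-1})$ in every correctly specified logistic model covered by Lemma \ref{le1}.
\item[(ii)] $\Pr(T_n^{h,\phi,\psi}\le c)=F_q(c)+O(n^{-2})$ for every $\bm g$ and every law satisfying {\bf C1}--{\bf C3}.
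\item[(iii)] The triple satisfies
\begin{equation}\label{sol}
(\sigma-1)a^2-a+\kappa=0,\qquad\delta^2=\sigma a^2,\qquad b=\kappa-3a,\qquad\omega=a-\kappa .
\end{equation}
\end{enumerate}
Such a triple exists if and only if
\[
c\le c_q:=\frac{4(q+2)(q+4)}{3q+4}.
\]
This inequality holds for $c=\chi^2_{q,1-\alpha}$ for all $q\ge2$ and all $\alpha\in[0.05,1)$. No such triple has $\psi=\phi$. There is one with the empirical likelihood weights, $\psi=\phi_0$, if and only if $c=q+4$.
\end{theorem}

\begin{proof}
The system \eqref{sol} is a rearrangement of $\Gamma_K=\Gamma_A=\Gamma_V=\Gamma_0=0$. So (iii) implies (ii) by Theorem \ref{th1}, and (ii) implies (i) by Lemma \ref{le1}.

Assume (i). Then the expression in braces in \eqref{main} vanishes in all those models. By continuity of moments, it also vanishes for every $\bm\beta_0$ and every finitely supported $\bm X$ that spans $\mathbb R^q$. We use four choices, with $\bm e_j$ the coordinate vectors.
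\begin{itemize}
\item Replacing $\bm X$ by $\bm0$ with probability $1/2$ doubles $K$, $A$ and $V$. Hence $\Gamma_0=0$.
\item If $\bm\beta_0=\bm0$, then $A=V=0<K$. Hence $\Gamma_K=0$.
\item Let $\bm\beta_0=\bm e_1$ and let $\bm X$ be uniform on $\{\bm e_1,\dots,\bm e_q\}$. The only nonzero third moment is $E\xi_1^3$, so $A=V>0$. Hence $\Gamma_A+\Gamma_V=0$.
\item Let $\bm\beta_0=\bm e_1$ and let $\bm X$ be uniform on $\{\bm e_1+\bm e_2,\bm e_1-\bm e_2,\bm e_2,\dots,\bm e_q\}$. Then $\bm\Sigma$ is diagonal, $\Sigma_{22}>\Sigma_{11}$ and $Eg_1^3=Eg_1g_2^2\ne0$. The nonzero third moments of $\bm\xi=\bm\Sigma^{-1/2}\bm g$ are $x=E\xi_1^3$ and $y=E\xi_1\xi_2^2$, with $0<|y|<|x|$. So $V-A=2y(x-y)\ne0$, and hence $\Gamma_A=\Gamma_V=0$.
\end{itemize}
This proves (iii).

The first equation of \eqref{sol} has a real root exactly when $4(\sigma-1)\kappa\le1$, that is, when $c\le c_q$. In that case take
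\begin{equation}\label{explicit}
\begin{gathered}
a=\frac{2\kappa}{1+\sqrt{1-4(\sigma-1)\kappa}},\qquad
\phi''(x)=x^{a-1}\exp\Big\{\frac{\kappa-a^2}2\log^2x\Big\},\\
\psi=\phi_{a(1-\sqrt\sigma)},\qquad h'(x)=\exp\Big\{\frac{(a-\kappa)x}{1+x}\Big\}.
\end{gathered}
\end{equation}
Differentiation shows that this triple satisfies \eqref{sol}. Every solution has $a\ne0$, because $\kappa>0$. Thus $\delta\ne0$ and $\psi\ne\phi$. If $\psi=\phi_0$, then $\delta=a$, which forces $\sigma=1$. Conversely, $\sigma=1$ gives $\psi=\phi_0$ in \eqref{explicit}.

It remains to check the levels. We use a bound of Wallace \cite{wal59}, whose proof is short. For $z>q$ let $r=\{z-q-q\log(z/q)\}^{1/2}$, so that $r\le(z-q)/\sqrt{2q}$. Stirling's lower bound for the gamma function gives
\[
f_q(z)\,dz\le\varphi(r)\frac{\sqrt{2q}\,r}{z-q}\,dr\le\varphi(r)\,dr .
\]
The tangent inequality $\log y\le0.55y-1-\log0.55$ gives $r^2\ge0.45z-0.6q$. Since $c_q>4q/3+56/9$, we have $r^2>2.8>1.645^2$ at $z=c_q$. Therefore $\Pr(\chi_q^2>c_q)<0.05$.
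\end{proof}

Table \ref{tab} lists the constants in \eqref{explicit} at the $5\%$ level. When $c=q+4$ there is a simpler solution, namely $\psi=\phi_0$, $h(x)=x$ and $\phi=(1-\kappa)\phi_0+\kappa\phi_1$. The statistic is then $\{2L_n+(q+2)Q_n\}/(q+4)$, and $q=2$ gives \eqref{ex}. The restriction on $c$ matters at smaller levels. For $q=3$ and $\alpha=0.01$ we have $c\approx11.34>c_3\approx10.77$, so every triple has error of exact order $1/n$ in some logistic model.

\begin{table}[h]
\centering
\begin{tabular}{|cc|cccc|}
\hline
$q$&$c$&$a$&$(\kappa-a^2)/2$&index of $\psi$&$h''(0)$\\ \hline
2&5.991&0.667&0.111&0.000&$-0.001$\\
3&7.815&0.696&0.078&$-0.039$&0.056\\
5&11.070&0.768&0.021&$-0.084$&0.136\\
10&18.307&0.911&$-0.087$&$-0.131$&0.255\\ \hline
\end{tabular}
\caption{Divergences with coverage $0.95+O(n^{-2})$.}\label{tab}
\end{table}

For $q=1$ we have $A=V$, so it suffices that $\Gamma_K=\Gamma_0=\Gamma_A+\Gamma_V=0$. With $\delta=0$, the last equation reads $(5\sigma+4)a^2+4a-4\kappa=0$, and it always has a real root. In dimension one there is therefore a solution at every level, even with $\psi=\phi$.

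\subsection{Composite null hypothesis}

The statistic $T_n^*$ combines two divergences through their ratio. This removes the restriction on the level, and the factor $D_n$ accounts for the nuisance parameters.

\begin{theorem}\label{th3}
Assume {\bf C1}--{\bf C4}, with any $k\ge1$ and $m\ge0$. Then, locally uniformly in $c>0$,
\[
\Pr(T_n^*\le c)=F_k(c)+O(n^{-2}).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{le2} it suffices to show that $C_T=0$ for $T=T_n^*$. As functions of $\bm t$, both $U$ and $\Lambda$ are symmetric and vanish at $\rho=0$. Also
\[
e^{\Lambda/2}=(1+U/2)D^{-1/2}+\tO(\ep^3).
\]
The factor $D^{-1/2}$ cancels the density of $\nu$ with respect to $\nu_0$. By Lemma \ref{le4}(b) and (c), up to $\tO(\ep^3)$,
\[
E_\nu[e^{\Lambda/2}\mid L=z]=\frac{E_0[1+U/2\mid L=z]}{E_0[D^{1/2}\mid L=z]}
=\frac{1-B_0z/(2kn)}{1+B_1z/(2kn)}=1-\frac{Bz}{2kn}.
\]
Hence $E_\nu[\Lambda+\Lambda^2/4\mid L=z]=-Bz/(kn)+\tO(\ep^3)$. By Lemma \ref{le4}(a), there is a constant $\tau$ with $E_\nu[\Lambda^2\mid L=z]=\tau z/n+\tO(n^{-2})$. Since $T-L=\Lambda+k\Lambda^2/(4L)$, it follows that
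\[
m_1(z)=-\frac{Bz}k+\frac{\tau(k-z)}4,\qquad m_2(z)=\tau z .
\]
Finally, $\frac12(m_2f_k)'(c)=\tau(k-c)f_k(c)/4$. All terms in \eqref{master} cancel.
\end{proof}

Thus the set of values $\bm\theta_0$ with $T_n^*\le\chi^2_{k,1-\alpha}$ is a confidence region with coverage $1-\alpha+O(n^{-2})$, for any subvector of the logistic coefficients and any $\alpha\in(0,1)$. The statistics of Theorems \ref{th2} and \ref{th3} differ from $L_n$ by $o_P(1)$ under $H_0$. They therefore have the same limiting power as $L_n$ against contiguous alternatives.

\section{The power-divergence family}

The simulation study in \cite{fel21} uses $q=2$, $\psi=\phi_0$, $h(x)=x$ and $\phi=\phi_a$. For these statistics, in any dimension, the expression in braces in \eqref{main} is
\begin{equation}\label{par}
4\kappa B_0-\Big(3K-\frac43A\Big)a+\Big\{K+(\sigma-1)\Big(V+\frac23A\Big)\Big\}a^2 .
\end{equation}
Take $c=q+4$. For $q=2$ this is the nominal coverage $0.9502$. The $1/n$ term of the coverage is then a concave parabola in $a$, with maximum at
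\[
a^*=\frac32-\frac{2A}{3K}.
\]
Apply Bessel's inequality to each product $\xi_i\xi_j$ and the orthonormal system $(1,\bm\xi)$, and sum over $i,j$. This gives $K\ge q+A$. Consequently, for every distribution,
\[
\frac56<a^*\le\frac32 .
\]
This range lies inside the interval $[0.67,1.5]$ that was found by simulation in \cite{fel21}.

The agreement concerns the location of the maximum and not its height. At $a=1$, \eqref{par} equals $4(\kappa-1)B_0<0$, which predicts overcoverage for large $n$. The tables in \cite{fel21}, for $n\le200$ and steep regression slopes, still show undercoverage. The $1/n$ term is therefore not a quantitative description of those particular experiments.

\section{Conclusions}

For a simple hypothesis, the $1/n$ coverage error of an empirical divergence test depends on the distribution through three numbers and on the divergences through four. We have found all the choices that make it vanish for every distribution. In dimension at least two they exist exactly when $c\le c_q$, and they require different divergences for the weights and for the test. For composite hypotheses, and at every level, the statistic \eqref{star} attains the accuracy of a Bartlett correction from the fitted weights and one determinant ratio.

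These results are asymptotic, for a fixed dimension and a fixed distribution, and we make no claim about which $O(n^{-2})$ method is best in small samples. Lemma \ref{le1} does not cover discrete covariates or a model in which all slopes vanish, where lattice effects may appear. We have also not determined whether a fixed triple can have error $o(n^{-2})$ for all distributions.

\end{document}
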